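# The best convergence exponent of deterministic radius rules for the Newton trust-region method on convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how much the choice of the radius can speed up the basic trust-region method, with exact Hessians, exact subproblem solutions and a fixed ratio test. The objective is convex, with a $\nu$-Hölder continuous Hessian and a bounded level set. Among all deterministic radius rules, the best dimension-free worst-case error after $K$ iterations is $K^{-\alpha(\nu)+o(1)}$, where
$$\alpha(\nu)=\max\Big\{1+\nu,\ \frac{(2\nu+1)(3\nu+2)}{4\nu+3}\Big\}.$$
Hence no such rule improves the exponent of the traditional update if $\nu\le1/\sqrt2$. For larger $\nu$, an explicit rule that uses the problem constants does. For Lipschitz continuous Hessians the best exponent is $15/7$, strictly between the classical exponent $2$ and the exponent $7/2$ of accelerated methods.

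**Keywords** Convex optimization · Trust-region method · Adaptive radius · Worst-case complexity · Lower bound

## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$
where $f$ is twice continuously differentiable. At an iterate $x_k$, with $g_k=\nabla f(x_k)\neq0$ and $H_k=\nabla^2f(x_k)$, the Newton trust-region method [3] chooses a radius $\delta_k>0$ and computes a solution $d_k$ of
$$\min\ m_k(d):=f(x_k)+g_k^Td+\tfrac12d^TH_kd\quad\text{s.t.}\quad\|d\|\le\delta_k .\tag{2}$$
It then evaluates
$$r_k=\frac{f(x_k)-f(x_k+d_k)}{m_k(0)-m_k(d_k)}.\tag{3}$$
If $r_k\ge\mu$, for a fixed $\mu\in(0,1)$, the iteration is successful and $x_{k+1}=x_k+d_k$. Otherwise $x_{k+1}=x_k$. We count both kinds of iteration.

The radius is the only freedom in this scheme. By a *radius rule* we mean any deterministic map that produces $\delta_k$ from the problem constants and from all function values, gradients and Hessians at the points visited so far. Rules based on model information were proposed by Sartenaer [14], Zhang et al. [17], Shi and Guo [15], and Kamandi, Amini and Ahookhosh [8]; see also [12]. The authors of [8] list as open questions how to initialize, expand and shrink the radius. Two questions lie behind that list:

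- Can an adaptive radius converge at a better rate than the traditional update?
- What is the best rate that any radius rule can reach?

We study them under the following assumptions, where $\nu\in(0,1]$.

**(H1)** $f$ is convex, and the level set $\{x: f(x)\le f(x_0)\}$ has diameter at most $D$.

**(H2)** $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|^\nu$ for all $x,y\in\mathbb R^n$.

For $\nu=1$, the rate $f(x_K)-f_*=O(K^{-2})$ was proved by Nesterov and Polyak [11] for cubic regularization, and by Jiang et al. [7] for a modified trust-region method. The closest work is that of Sirotenko [16], who obtained the rate $O(K^{-1-\nu})$ for the traditional radius update. Methods with extrapolation or momentum are faster [4,9]. For $\nu=1$ they reach the exponent $7/2$, which is optimal for second-order oracles by Arjevani et al. [1]. Lower bounds for whole families of Newton-type methods were given by Cartis et al. [2], but for nonconvex functions.

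**Content** We prove that, under (H1) and (H2), the best dimension-free exponent of a radius rule is exactly
$$\alpha(\nu)=\max\{1+\nu,\ \alpha_1\},\qquad \alpha_1=\frac{(2\nu+1)(3\nu+2)}{4\nu+3}=1+\nu+\frac{2\nu^2-1}{4\nu+3}.\tag{4}$$
Theorem 1 gives a rule, depending on $\nu,\mu,L,D$, that attains this exponent up to logarithms. Theorem 2 shows, with examples in dimension $O(K)$, that no rule has a larger one. For $\nu=1$, the optimal number of iterations needed for accuracy $\varepsilon$ is therefore $(LD^3/\varepsilon)^{7/15+o(1)}$.

Section 2 presents and analyzes the new rule. Section 3 constructs the worst-case functions, and Sect. 4 discusses the scope of the results. Throughout, $a=\nu/(1+\nu)\le1/2$ and $\|h\|_N^2=h^TNh$. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. Other notation is local to each section.

## 2 New algorithm and convergence analysis

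In this section constants depend only on $\nu$ and $\mu$. The method is invariant under scaling of $x$ and $f$, so we take $L=1$. With $g=\nabla f(x)$ and $H=\nabla^2f(x)$,
$$\|\nabla f(x+h)-g-Hh\|\le\|h\|^{1+\nu},\qquad |f(x+h)-f(x)-g^Th-\tfrac12h^THh|\le\tfrac12\|h\|^{2+\nu}.\tag{5}$$
For $\tau>0$ put
$$N=H+\tau^{-1}I,\qquad d(\tau)=-N^{-1}g .\tag{6}$$
This is the unique solution of (2) for the radius $\|d(\tau)\|$. Its predicted reduction is at least $\|d\|^2/\tau$, so by (5) it is successful if $\tau\|d\|^\nu\le1-\mu$. We call $\tau$ the *duration* of the step. The sum of the durations of the successful steps is the *time*.

As in [9], we regard (6) as an inexact proximal step [13]. Its error is measured by
$$e=\nabla f(x+d)+d/\tau=\nabla f(x+d)-g-Hd,\qquad \eta=e^T\big(\nabla^2f(x+d)+\tau^{-1}I\big)^{-1}e.\tag{7}$$

Two observations motivate the rule:

- While the slope of $f$ hardly changes, $f$ is almost linear along the direction of motion. Steps much longer than (5) suggests are then accurate.
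- A successful step cannot be withdrawn. The rule must therefore limit in advance the deviation from the recent direction of motion, and monitor $\eta$ afterwards.

The rule works in phases. A phase has a large parameter $F\ge F_0(\nu,\mu)$ and starts at a point $x_0$ with
$$f(x_0)-f(y)\le F^2+F\|y-x_0\|\quad\text{for all }y.\tag{8}$$
Let $A=\log F$, and let $M$ be the least power of two with $M\ge A^4F^{1/(1+2\nu)}$.

**Algorithm 1: one phase of the radius rule**

```
Input: x = x_0, F, M;   ḡ ← 0;
loop                                                 (one slot)
    x_old ← x;  τ ← 1/M;  Σ ← 0;  t ← 0;
    while t < 1/32 do
        d ← d(τ);  failure ← true;
        if ‖d + τḡ‖² ≤ 1/(Mτ) then
            perform an iteration with radius ‖d‖;
            if it is successful then
                compute η by (7);  x ← x + d;  t ← t + τ;  Σ ← Σ + η;
                if Σ ≤ 1/(Mτ) then                   (accurate step)
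                    failure ← false;
                    if ‖d‖²/τ² + η/τ ≤ (F/100)² then return x;
        if failure then τ ← τ/2, Σ ← 0;
    ḡ ← 32(x_old − x);
```

A pass through the outer cycle is called a *slot*. It lasts exactly $1/32$, because its durations are nonincreasing powers of two. A successful step that is not accurate is called *inaccurate*. Until the end of the proof of Lemma 5 we ignore the return statement.

For a slot $S$ let $\epsilon_S=1/(M\tau_S)\ge1$, where $\tau_S$ is the duration of its last step. The slot has at most $M\epsilon_S$ iterations, and at most one inaccurate step of each duration. Hence, within $S$,
$$\sum_{\text{accurate}}\eta\le2\epsilon_S,\qquad\sum_{\text{inaccurate}}\tau\le\frac2M,\qquad\sum_{\text{inaccurate}}\|d+\tau\bar g\|\le4\sqrt{\epsilon_S}.\tag{9}$$

**Lemma 1** *(i) For an accurate step from $x$, let $\hat x$ minimize $P(y)=f(y)+\|y-x\|^2/(2\tau)$. Then $P(x+d)\le P(\hat x)+2\eta$ and $\|x+d-\hat x\|\le2\sqrt{\tau\eta}$.*

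*(ii) Up to time $t$ of the phase, $1/\tau\lesssim F^2(1+t)$ and $\|\bar g\|\lesssim F(1+t)$. In particular, every slot ends.*

*Proof* (i) We have $\nabla P(x+d)=e$. Put $h=-\nabla^2P(x+d)^{-1}e$. Then $\|h\|^2\le\tau\eta\le1$, so $\|\nabla P(x+d+h)\|\le\|h\|$ by (5). Convexity gives $P(x+d)-P(x+d+h)\le\eta$. Strong convexity gives $P(x+d+h)-P(\hat x)\le\tau\|h\|^2/2\le\eta$, and then the bound on the distance.

(ii) By (8), the successful steps up to time $t$ satisfy
$$\mu\sum\|d\|^2/\tau\le F^2+F\Big(t\sum\|d\|^2/\tau\Big)^{1/2}.$$
Thus $\|x-x_0\|$ and $\|\bar g\|$ are $O(F(1+t))$. If $\|d(\tau)\|>1$, convexity of the model and (5) give $f(x+d/\|d\|)\le f(x_0)-1/\tau+1$, and (8) yields $1/\tau\lesssim F^2(1+t)$. So if $\tau F^2(1+t)$ is below a small constant, every candidate has $\|d\|\le1$. It then passes the first test, is successful, and has $\eta\le\tau$. No failure occurs. □

Define $\Psi(x)=f(x)-\min_y\{f(y)+\frac12\|y-x\|^2\}$. For an iterate $c$, let $p$ attain the minimum in $\Psi(c)$, and put
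$$G=c-p=\nabla f(p),\qquad\varphi(y)=f(y)-f(p)-G^T(y-p)\ge0,\qquad E=\varphi(c).$$
Then $\Psi(c)=E+\frac12\|G\|^2$. On the segment $z(t)=c-tG$, $0\le t\le1$, we have $\varphi(z(t))\le(1-t)E$.

Measure time from $c$. The *window* of $c$ consists of the steps from $c$ to the end of the last slot that ends by time $3/4$. A slot of the window is *late* if it starts at time $1/5$ or later. We write an iterate at time $t$ as $z(t)+v$, so that a step changes $v$ by $w=d+\tau G$. Finally, put
$$\mathcal E=\sum_S\big(\epsilon_S+M^{-2}\|\bar g_S-G\|^2\big),\qquad\Lambda=E+\mathcal E,\qquad R=\sqrt\Lambda,\qquad\Phi=R^{2+\nu}.$$
The sum is over the at most $25$ slots that meet the window, and $\bar g_S$ is the vector used in $S$.

**Lemma 2** *All iterates of the window satisfy $\|v\|\lesssim R$. Some iterate with time in $[1/10,1/5]$ has $\varphi\lesssim\Lambda$. Some iterate $c'$ with time in $[1/10,1/2]$, with associated vector $G'$, satisfies*
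$$\Psi(c')+0.03E+\tfrac12\|G'-G\|^2\le\Psi(c)+C\mathcal E.\tag{10}$$

*Proof* Let $\rho=\max\|v\|$. Up to a constant, the function $P$ of Lemma 1 equals $\varphi(y)+\|y-x+\tau G\|^2/(2\tau)$. For an accurate step from time $t$, compare its minimum with its value at $z(t+\tau)$. Strong convexity and Lemma 1 give
$$\|v+w\|^2-\|v\|^2+2\tau\varphi(x+d)\le2\tau(1-t-\tau)E+4\tau\eta+4\rho\sqrt{\tau\eta}.$$
For an inaccurate step, $\|v+w\|^2-\|v\|^2\le2\rho\|w\|$. By (9), these steps have $\sum\|w\|\lesssim\sqrt{\mathcal E}$. Summing up to time $t$, we get
$$\|v\|^2+2\sum_{\text{accurate}}\tau\varphi(x+d)\le(2t-t^2)E+C(\mathcal E+\rho\sqrt{\mathcal E}).$$
Since the inaccurate steps last $O(1/M)$ in total, the first two claims follow.

The accurate steps that end in $[1/10,1/2]$ last at least $0.39$. One of them therefore ends at a point $c'$ with
$$\varphi(c')\le\tfrac{0.375}{0.39}E+C(\mathcal E+\sqrt{\Lambda\mathcal E})\le0.97E+C\mathcal E.$$
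Since $\varphi\ge0$, we have $\Psi(c')\le\varphi(c')+G^TG'-\frac12\|G'\|^2$, and (10) follows. □

The curvature in the direction of motion is measured by
$$Q_h(x)=\varphi(x+hG)+\varphi(x-hG)-2\varphi(x)\ge0 .$$

**Lemma 3** *Suppose that $\|G\|\le AF$. Let $x=z(t)+v$ with $1/10\le t\le9/10$ and $\|v\|\lesssim R$. Put $\Phi_x=\Phi+\varphi(x)$, and let $\tau\le1/M$. Then:*

*(i) $|\varphi(x+hG)-\varphi(x)|\lesssim|h|\Phi_x$ for $|h|\le1/20$.*

*(ii) $\zeta:=\|\tau HG\|_{N^{-1}}$ satisfies $\zeta^2\lesssim Q_\tau(x)+A^{-6}(M\tau)^2\big(\tau+Q_\tau(x)/\tau\big)$.*

*(iii) $\varphi(x+d(\tau))\le\varphi(x)+\|w\|^{2+\nu}+CA^{-6}M\tau\,\Phi_x$.*

*(iv) If $\varphi(x)\lesssim\Phi$, then $\nabla^2f(x+hG)\preceq(1+80|h|)H+CR^\nu I$ for $|h|\le1/40$.*

*Moreover, every iterate of the window with time at least $1/5$ has $\varphi\lesssim\Phi$.*

*Proof* (i) Every quadratic satisfies $q(2)=3q(0)-8q(1/2)+6q(1)$. By (5) and $\varphi\ge0$, it follows that $\varphi(z(t)+2v)\lesssim\Phi_x$. The point $x+hG$ is the midpoint of $z(t)+2v$ and $z(t-2h)$, so $\varphi(x+hG)\lesssim\Phi_x$. Convexity in $h$ gives (i).

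(ii) Apply the gradient inequality at $x+y$ to the point $x+\tau G$. By (5), for $\|y\|\le\tau\|G\|$,
$$\tau y^THG\le Q_\tau(x)+y^THy+2\tau\|G\|\|y\|^{1+\nu}.$$
Let $\kappa>Q_\tau(x)/\tau$. If $\zeta^2>8\tau\kappa$, take $y=4\tau\kappa\zeta^{-2}N^{-1}\tau HG$. Then $y^THy\le2\tau\kappa$ and $\|y\|\le4\tau^{3/2}\kappa/\zeta$, which gives $\kappa\le2\|G\|(4\tau^{3/2}\kappa/\zeta)^{1+\nu}$. In either case,
$$\zeta^2\lesssim\tau\kappa+\tau^3\|G\|^{2-2a}\kappa^{2a}.$$
Now $F^{2-2a}\le(M/A^4)^{2+2a}$ and $\tau^{1-2a}\kappa^{2a}\le\tau+\kappa$. This proves (ii).

(iii) With $b=20\tau$, write $x+d=(1-b)\big(x+w/(1-b)\big)+b(x-G/20)$. Note that
$$Nw=\tau HG-\nabla\varphi(x).\tag{11}$$
Convexity, (5) and (i) yield
$$\varphi(x+d)\le\varphi(x)-\tfrac13\|w\|_N^2+\zeta\|w\|_N+\|w\|^{2+\nu}+C\tau\Phi_x.$$
Now use (ii) and $Q_\tau(x)\lesssim\tau\Phi_x$.

(iv) For $\|y\|=R$, the function $S(h)=\varphi(x+hG+y)+\varphi(x+hG-y)$ is convex and nonnegative. It equals $y^T\nabla^2f(x+hG)y+O(\Phi)$. Since $x+hG\pm y$ is the midpoint of $x\pm2y$ and $x+2hG$, we have $S(\pm1/40)\le2y^THy+C\Phi$. Hence $S(h)\le S(0)+40|h|(2y^THy+C\Phi)$, which gives (iv).

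For the last claim, consider an accurate step from time $t$, and compare $P(\hat x)$ with the value of $P$ at $x+\tau(p-x)/(1-t)$. Lemma 1 gives
$$\varphi(x+d)+\|w\|^2/(2\tau)\le\varphi(x)+C\tau\Lambda+2\eta.\tag{12}$$
Start from the iterate in $[1/10,1/5]$ provided by Lemma 2. Sum (12) over the accurate steps and (iii) over the inaccurate ones. By (9), the subsequent iterates satisfy $\max\varphi\le C\Phi+CA^{-6}\max\varphi$. □

The next result is the core of the analysis. A slot can be expensive only if $\Lambda$ is large.

**Lemma 4** *Suppose that $\|G\|\le AF$ and that the window starts by time $F^2$ of the phase. Then every late slot satisfies $\|\bar g_S-G\|\lesssim R$ and $\epsilon_S\le1+2\Lambda/A$.*

*Proof* The preceding slot lies in the window, so Lemma 2 gives the first bound. For the second, it suffices to exclude a failure in $S$ at a duration $\tau$ with $\Lambda\le A/(M\tau)$. For such $\tau$,
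$$\tau\Lambda\le A/M,\qquad R^\nu\Phi\le\Lambda^2,\qquad\tau\Lambda^2\le(A^2/M)(M\tau)^{-1}.\tag{13}$$
Let $y_0,\dots,y_s$ be the iterates since $\tau$ took this value. They are joined by accurate steps. Let $y_{s+1}=y_s+d(\tau)$ be the next candidate. A subscript $k$ refers to $y_k$ and the step from it, and $\gamma_k=\nabla\varphi(y_k)$.

*Step 1: the candidate is tried and is successful.* If $\|h\|_{N_s}^2=\Phi$, then $\|h\|\le R$. Applying (5) to $\varphi(y_s+h)\ge0$ gives $\|\gamma_s\|^2_{N_s^{-1}}\lesssim\Phi$. By (11) and Lemma 3, $\|w_s\|_{N_s}^2\lesssim\Phi$ and $\varphi(y_{s+1})\lesssim\Phi$. So Lemma 3 applies at every $y_k$, with $\Phi_{y_k}\lesssim\Phi$.

By (13), $\|d+\tau\bar g\|^2\lesssim\tau\Phi$ is less than $1/(M\tau)$, so the first test is passed. The value $f(y_{s+1})$ exceeds the model value by at most
$$\varphi(y_{s+1})+|\gamma_s^Tw_s|+\tau|\gamma_s^TG|\lesssim\Phi\le\tau^{-2}.$$
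Either $\tau\|d\|^\nu\le1-\mu$, or the predicted reduction is at least $(1-\mu)^2\tau^{-3}$. In both cases the iteration is successful.

From (12) and $\gamma_k=e_{k-1}-w_{k-1}/\tau$ we also get
$$\sum_{k=0}^s\|w_k\|^2/\tau+\sum_{k=1}^s\|\gamma_k\|^2_{N_k^{-1}}\lesssim\Phi.\tag{14}$$

*Step 2: the total curvature met by the iterates is small.* For $h=j\tau\le1/64$, with $j$ a power of two, put
$$\mathcal K_h=\tau h^{-2}\sum_{k=0}^{s+1}Q_h(y_k).$$
Then $\mathcal K_{1/64}\lesssim\Phi$. We claim that, for $h\le1/128$,
$$\mathcal K_h\le(1+1/A)\mathcal K_{2h}+CA^2\Lambda^2.\tag{15}$$

Let $x$ be one of the $y_k$, and let $\|b\|\lesssim R$. Expand $Q_h(x+b)$ and $Q_h(x+(1+A)b)\ge0$ around $x$, and eliminate the linear terms. Lemma 3(iv) gives $\nabla^2Q_h(x)\preceq160h\nabla^2f(x)+CR^\nu I$, so
$$Q_h(x)\le(1+1/A)Q_h(x+b)+CA^2\big(h\,b^T\nabla^2f(x)b+R^\nu\|b\|^2\big).$$
For $1\le k\le s-j$ put $b_k=w_k+\dots+w_{k+j-1}$. Then $\|b_k\|\lesssim R$ and $y_k+b_k=y_{k+j}+hG$. Also $H_{k+j}\preceq2H_k+CR^\nu I$, by Lemma 3(iv) and (H2).

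Apply the last display to $(y_k,b_k)$ and to $(y_{k+j},-b_k)$, and sum over $k$. Use the identity
$$Q_{2h}(x)=Q_h(x+hG)+2Q_h(x)+Q_h(x-hG),$$
and bound each of the $O(j)$ omitted end terms by $Ch\Phi$. The result is
$$\mathcal K_h\le(1+1/A)\mathcal K_{2h}+C\Phi+CA^2\Big(\frac1j\sum b_k^TH_kb_k+R^\nu\frac{\tau}{h^2}\sum\|b_k\|^2\Big).$$
By (14), $\tau h^{-2}\sum\|b_k\|^2\lesssim\Phi$. By (5) and Lemma 3(i),
$$\tfrac12b_k^TH_kb_k\le\varphi(y_{k+j})-\varphi(y_k)+Ch\Phi+CR^\nu\|b_k\|^2+|\gamma_k^Tb_k|,$$
while
$$|\gamma_k^Tb_k|\le j\|\gamma_k\|^2_{N_k^{-1}}+\tfrac14b_k^TH_kb_k+\|b_k\|^2/(4h).$$
On summing, the values of $\varphi$ telescope to $O(j\Phi)$. With (14), we obtain $j^{-1}\sum b_k^TH_kb_k\lesssim R^\nu\Phi$, which proves (15).

By Lemma 1(ii), there are $O(A)$ values of $h$. Hence $\mathcal K_\tau+\mathcal K_{2\tau}\lesssim A^3\Lambda^2$.

*Step 3: the candidate is accurate.* Put $q_k=\nabla f(y_{k+1}+\tau G)-\nabla f(y_{k+1})$. Since $y_{k+1}+\tau G=y_k+w_k$,
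$$e_k=-q_k+\tau H_kG+O(\|w_k\|^{1+\nu}).$$
The gradient inequality at $y_{k+1}+\tau G$ gives, for every $h$,
$$q_k^Th\le\tau q_k^TG+f(y_{k+1}+h)-f(y_{k+1})-\nabla f(y_{k+1})^Th.$$
Taking $h=2\tau G$ shows that $\tau q_k^TG\le Q:=Q_{2\tau}(y_{k+1})$. Thus $q_k^Th\le Q+\|h\|^2_{N_{k+1}}$ for $\|h\|\le1$. As $\tau Q\le1$, it follows that $\|q_k\|^2_{N_{k+1}^{-1}}\le4Q$.

Lemma 3(iv) and (H2) give $N_k\preceq CN_{k+1}$. Therefore, by Lemma 3(ii), Step 2, (13) and (14),
$$\sum_{k=0}^s\eta_k\lesssim\big(\tau+A^{-6}(M\tau)^2\big)A^3\Lambda^2\le\Big(\frac{A^5}M+\frac1A\Big)\frac1{M\tau}.$$
For large $F$ the sum is less than $1/(M\tau)$, so no failure occurs. □

**Lemma 5** *Suppose that (8) holds and $D\le10^{-5}\mu F^3$. Then Algorithm 1 returns after $O(MF^2)$ iterations, at a point $x$ with*
$$f(x)-f(y)\le2\cdot10^{-4}F^2+0.03F\|y-x\|\quad\text{for all }y.\tag{16}$$

*Proof* Put $c_0=x_0$, and let $c_{i+1}$ be the point $c'$ that Lemma 2 gives for $c_i$. There are $O(F^2)$ such points up to time $F^2$, and their windows cover this time interval. We prove $\|G_i\|\le AF$ by induction. It holds for $i=0$, because $\Psi(x_0)\le3F^2/2$.

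Suppose that it holds for $i\le J$. Slots that start before time $1/5$ of the phase have $\epsilon_S\lesssim F^2$ and $\|\bar g_S\|\lesssim F$, by Lemma 1. Any other slot that meets window $i$ is late in one of the windows $i-7,\dots,i$, because consecutive $c_i$ are between $1/10$ and $1/2$ apart in time. Lemma 4 therefore gives
$$\sum_{i\le J}\mathcal E_i\lesssim F^2+A^{-1}\sum_{i\le J}\big(E_i+\mathcal E_i+\|G_{i+1}-G_i\|^2\big).$$
By (10),
$$\Psi(c_{J+1})+\sum_{i\le J}\big(E_i+\|G_{i+1}-G_i\|^2\big)\lesssim F^2+\sum_{i\le J}\mathcal E_i.$$
For large $F$, all these quantities are thus $O(F^2)$. In particular $\|G_{J+1}\|\lesssim F$, which completes the induction. Consequently $\sum\epsilon_S\lesssim F^2$ up to time $F^2$, and this time is reached in $O(MF^2)$ iterations.

If the return test never held up to that time, the accurate steps would satisfy
$$\tfrac12\,10^{-4}F^4\le\sum(\|d\|^2/\tau+\eta)\le(F^2+FD)/\mu+CF^2,$$
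which is false for large $F$. Finally, at the returning step, Lemma 1(i) gives $f(x+d)-f(y)\le2\eta+\|\nabla f(\hat x)\|\,\|y-x-d\|$ and $\|\nabla f(\hat x)\|\le\|d\|/\tau+2\sqrt{\eta/\tau}$. This implies (16). □

**Theorem 1** *Let $\nu\in(0,1]$ and $\mu\in(0,1)$. There is a radius rule, depending only on $\nu,\mu,L,D$, such that for every $n$, every $f$ satisfying (H1) and (H2), and every $K\ge2$,*
$$f(x_K)-f_*\le C(\nu,\mu)\,LD^{2+\nu}\Big(\frac{\log^4K}{K}\Big)^{\alpha(\nu)}.$$

*Proof* First scale to $L=D=1$ and take $\delta_k=3/(k+3)$, a contracting schedule as in [5]. Let $\Delta_k=f(x_k)-f_*$. By (5), the predicted reduction is at least $\delta_k\Delta_k-\delta_k^{2+\nu}/2$. Whether or not the iteration is successful,
$$\Delta_{k+1}\le(1-\delta_k)\Delta_k+\delta_k^{2+\nu}/(1-\mu).$$
Multiplying by $(k+1)(k+2)(k+3)$ and summing gives $\Delta_K\lesssim K^{-1-\nu}$. This settles the case $\nu\le1/\sqrt2$.

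For $\nu>1/\sqrt2$, scale to $L=1$ and $D=10^{-5}\mu F_0^3$. A bounded number of the preceding iterations gives $f(x)-f_*\le F_0^2$, and hence (8). Now run phases with $F=F_0,2F_0,4F_0,\dots$. After each phase, replace $f(x)$ by $8^{2+\nu}f(x/8)$. This preserves $L=1$ and multiplies $D$ by $8$. By (16), it yields (8) for $2F$.

The phase with parameter $F$ starts after $O(F^{(4\nu+3)/(2\nu+1)}\log^4F)$ iterations. At that moment $(f-f_*)/(LD^{2+\nu})\lesssim F^{-(3\nu+2)}$, by (8). Since $f(x_k)$ is nonincreasing, the result follows. □

## 3 Worst-case functions for all radius rules

We fix a radius rule and build $f$ while the rule runs, in the manner of a resisting oracle [10]. The function is a small convex perturbation of $-u$, where $x=(u,v)$ and $u\in\mathbb R$.

A thin layer of curvature around an iterate uses up a little of the slope. At first we can afford too little curvature to shorten the steps, but enough to deflect long steps sideways. The sideways motion lets us place new, almost affine pieces above the old ones. Each new piece has fresh slope to spend, which pays for larger curvature. After boundedly many repetitions, long steps are impossible.

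Fix $\gamma$ with $\gamma_*<\gamma<a$, where $\gamma_*=(a^2+2a-1)_+/(a+3)$. A computation shows that $(1+\nu)(1+\gamma_*)=\alpha(\nu)$. Put
$$V=K^\gamma,\qquad\phi_1=VK^{-a-3\epsilon},\qquad\phi_{l+1}=K^\epsilon\phi_l,\qquad t_l=\phi_l^{-a},\qquad\Gamma=\log^3K.$$
Since $\gamma>\gamma_*$, we can fix $\epsilon>0$ so small that
$$\min\{V\phi,\ V^{1+a}\phi^{a^2+2a}\}\ge K^{4\epsilon}\phi\quad\text{for }\phi_1\le\phi\le1.\tag{17}$$
Let $J$ be the last index with $\phi_J\le K^{-\epsilon}$. It does not depend on $K$. In this section $K$ is large, and constants depend on $\nu,\gamma,\epsilon$ but not on the rule.

**Directions.** We use the binary-tree factorization of the triangular matrix, known from continual counting [6]. Let $h=\lceil\log_2(K+3)\rceil$, and take orthonormal vectors $e_I$ indexed by the dyadic subintervals of $\{1,\dots,2^h\}$. Put $b_i=(h+1)^{-1/2}\sum_{I\ni i}e_I$. For $j\ge1$ put $q_j=(h+1)^{1/2}\sum_Ie_I$, summing over a partition of $\{j+1,\dots,2^h\}$ into at most $h$ dyadic intervals. Then
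$$\|b_i\|=1,\qquad\|q_j\|\lesssim\log K,\qquad q_j^Tb_i=\mathbf 1_{i>j}.$$
Define
$$p_j=\Gamma^{-1}(q_j+q_{j+1})+\Gamma^{-2}\sum_{r\ge0,\ 2^r<j}q_{j-2^r},\tag{18}$$
so that $\|p_j\|=o(1)$. The variable $v=(v^1,\dots,v^J)$ ranges over $J$ copies $E_1,\dots,E_J$ of this space, so $n=O(K)$. We write $p_j^l$ for the copy of $p_j$ in $E_l$, and set $p_j^{J+1}=0$. The unit vector in the direction $u$ is $e_u$.

**Episodes.** Let $x_0=0$ and $\ell_k=u_{k+1}-u_k$. We shall prove by induction that every iteration is successful and that its step $d=(\ell_k,d_v)$ satisfies
$$\ell_k>0,\qquad\|d_v\|\le\ell_k/100,\qquad\|d^l\|\le\phi_l\ell_k\log^2K\ \text{ for all $l$ if }\ell_k<1.\tag{19}$$
An *episode* is a maximal run of iterates joined by steps with $\ell_k<1$. Episodes are numbered $1,2,\dots$, and $j(k)$ is the episode of $x_k$.

**Bumps.** Fix a smooth $\chi$ with $\chi(z)=z_+$ for $|z|\ge3/4$ and $\chi''>0$ on $(-3/4,3/4)$. Then $\chi_0=\chi-z\chi'$ is positive on this interval and zero outside. For $\|p\|\le1$ and $y=(y_u,y_v)$, put
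$$\Xi(y)=N\chi(z),\qquad N=\sqrt{1+\|y_v\|^2},\qquad z=(y_u-p^Ty_v)/N.$$
With $\tilde a=e_u-p-zy_v/N$, and $I_v$ the projection onto the $v$-coordinates,
$$\nabla\Xi=\chi'(e_u-p)+\chi_0\frac{y_v}N,\qquad\nabla^2\Xi=\frac{\chi''}N\tilde a\tilde a^T+\frac{\chi_0}N\Big(I_v-\frac{y_vy_v^T}{N^2}\Big)\succeq0.\tag{20}$$
The *bump* with center $c$, width $\omega$ and direction $p$ is $\omega^{2+\nu}\Xi(y)$, where $y=(x-c)/\omega$.

The *train* $B_j[\beta,p]$, for episode $j$ and a budget $\beta\le K^{-\epsilon}$, is the following sum of bumps. The $i$th bump has direction $p$ and width given by $\omega_i^{1+\nu}=\beta/(4i\log K)$. Let $c_i$ be the $u$-coordinate of its center.

- The first bump is centered at the first iterate of the episode.
- If $i$ bumps are present and a new iterate $x_k$ of the episode has $u_k>c_i$, we add a bump centered at $(\max\{u_k,c_i+\omega_{i+1}\},v_k)$.
- When a step ends the episode, let $\beta'=\sum\omega_i^{1+\nu}\le\beta/2$. We add a closing bump centered at the midpoint of this step, with $\omega^{1+\nu}=\beta-\beta'$ and direction $-\beta'p/(\beta-\beta')$.

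**Lemma 6** *Suppose that the steps taken so far satisfy (19).*

*(i) A bump added when $x_k$ is reached vanishes near $x_0,\dots,x_{k-1}$. Near the iterates of episodes after $j$, the train $B_j[\beta,p]$ is affine with gradient $\beta e_u$.*

*(ii) At the $m$th iterate of episode $j$, all bumps of the train are locally affine except at most four. These have comparable widths, with $(\beta/(4m\log K))^a\le\omega^\nu\le\beta^a$, and satisfy $\|y^l\|\le2\phi_l\log^2K$ for all $l$. One of them has $|y_u|\le1/2$.*

*(iii) Consider a sum of trains, at most one for each episode, with total budget $\bar\beta\le1$. On all of $\mathbb R^n$ its gradient is $O(\bar\beta)$, its Hessian is $O(\bar\beta^a)$, and the Hessian is $\nu$-Hölder with constant $O(1)$.*

*Proof* By (19), $\|y_v\|\le(|y_u|+1)/100$ at every iterate. Hence $|y_u|\ge1$ implies $|z|>3/4$, with the same sign. Earlier iterates have $y_u\le-1$, and the closing bump makes the total gradient equal to $\beta e_u$. This proves (i).

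An iterate of the episode lies, in the coordinate $u$, at the last center $c_i$ or between two centers $c_{i-1},c_i$ at distance $\omega_i$. Moreover $i\le m$. Since $\omega_{r+1}+\omega_{r+2}+\omega_{r+3}\ge\omega_r$, only the last four bumps can have $|y_u|<1$. Each such bump was added at an iterate of the same episode within $u$-distance $2\omega$. So (19) bounds $y^l$, and (ii) follows.

For $r=1,2,3$, the $r$th derivative of a bump is $O(\omega^{1+\nu}(\omega+|u-c_u|)^{1-r})$. Indeed, where $|z|\le3/4$, the $r$th derivative of $\Xi$ is $O(N^{1-r})$ and $|y_u|\le2N$. It follows that the Hessians of a bump at $x$ and $x'$ differ by at most
$$C\|x-x'\|^\nu\big(\psi(u)+\psi(u')\big),\qquad\psi(u)=\big(\omega/(\omega+|u-c_u|)\big)^{1+\nu}.$$
Bumps with $|u-c_u|\ge1/8$ contribute $O(\bar\beta)$ to $\sum\psi(u)$. The others consist of at most one closing bump and the ordinary bumps of one train. In that train, let $i_0$ be the number of centers not exceeding $u$. Then $c_i-u\ge(i-i_0-1)\omega_i$ for $i>i_0$, and $u-c_i\ge\frac12\omega_i\min\{i,i_0-i\}$ for $i\le i_0$. Hence $\sum\psi(u)\lesssim1$. The bound on the Hessian follows from Taylor's formula for the gradient, at distance $\bar\beta^{1/(1+\nu)}$. □

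**A smooth maximum.** Let $\varkappa=\lceil3\log_2(K+1)\rceil$. For at most $K+1$ numbers $z_i$, let $\operatorname{smax}(z)$ be the solution $s$ of
$$\sum_iw_i^\varkappa=1,\qquad w_i=(1+(z_i-s)/\varkappa)_+.$$

**Lemma 7** *The function $\operatorname{smax}$ is $C^3$, convex and nondecreasing. Arguments below $\max z-\varkappa$ can be deleted without changing it locally. Its gradient $\pi$ is a probability vector. Its second derivative in a direction $h$ is $\sum\pi_i'(h_i-\pi^Th)^2$, with $\pi_i'\ge0$ and $\sum\pi_i'\le2$. Its third derivative is $O(\|h\|_\infty^3)$.*

*Proof* We have $s\ge\max z$ and $w_i\le1$, so $\sum w_i^{\varkappa-1}\ge1$. Hölder's inequality gives $\sum w_i^{\varkappa-3}\le(K+1)^{3/\varkappa}\le2$. Write $\psi(t)=(1+t/\varkappa)_+^\varkappa$ and differentiate $\sum\psi(z_i-s)=1$ along $h$:
$$\sum\psi'\,(h_i-s')=0,\qquad s''\sum\psi'=\sum\psi''\,(h_i-s')^2,$$
$$s'''\sum\psi'=\sum\psi'''\,(h_i-s')^3-3s''\sum\psi''\,(h_i-s').$$
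All claims follow. □

**The function.** Put
$$\beta_0=K^{-1-\epsilon},\qquad\beta_{l,r}=\min\Big\{\phi_l^{1/a},\frac{\phi_l^2}{r\log K}\Big\},\qquad\vartheta_l=\phi_l^2t_l,\qquad\Delta_l=(\varkappa+1)\vartheta_l.$$
At the start of episode $i$ we create, on each level $l=1,\dots,J$, the *piece*
$$P_i^l(x)=\phi_lb_i^Tv^l-c_i^l+\sum_{j\ge i}B_j[\beta_{l,j-i+1},p_j^{l+1}](x).$$
Here $c_1^l=0$. For $i>1$, the constant $c_i^l$ is determined by
$$\max_{k:\ j(k)<i}\Big\{P_i^l(x_k)-\max_{i'\le j(k)}P_{i'}^l(x_k)\Big\}=-\Delta_l.\tag{21}$$
Define
$$f^0(x)=-u+\sum_jB_j[\beta_0,p_j^1](x)+\sum_{l=1}^J\vartheta_l\operatorname{smax}_i\big(P_i^l(x)/\vartheta_l\big).\tag{22}$$
The trains in the first sum form level $0$.

When $x_k$ is reached, we update the trains and pieces and then answer with the current function (22). By Lemmas 6(i) and 7 and by (21), later updates do not change the function near $x_k$. At every stage $f^0$ is convex, and
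$$\nabla f^0=-e_u+o(1)\quad\text{uniformly on }\mathbb R^n.\tag{23}$$

At an iterate, let $\sigma_l$ be the total coefficient of the terms $\tilde a\tilde a^T$ that the bumps of level $l$ contribute to $\nabla^2f^0$. For $l\ge1$ this includes the weights $\pi_i$. Lemma 6(ii) gives $\sigma_l\lesssim\phi_l$ for $l\ge1$, and $0<\sigma_0\lesssim\phi_1$.

**Lemma 8** *Every iteration is successful and satisfies (19), and $\sigma_l\ell_k\lesssim1$ for all $l$. With $j=j(k)$, and for $1\le l\le J$,*
$$d^l=\theta_l(I-W_l)p_j+O(\phi_l\ell_k\log^2K),\qquad\theta_l\asymp\sigma_{l-1}\ell_k^2.\tag{24}$$
*Here $\|W_l\|\le\min\{1,C\ell_k/t_l\}$, and $W_l$ vanishes on the vectors orthogonal to $b_1,\dots,b_j$.*

*Proof* Assume the claim for the earlier steps. Let $\mathcal B_i$ be the sum of the trains in $P_i^l$, and put
$$M_l=\phi_l^{-1}\sum_{i<j}(\nabla\mathcal B_{i+1}-\nabla\mathcal B_i)q_i^T,$$
a map from $E_l$ to $\mathbb R^n$. Then $\nabla P_i^l=\phi_l(I+M_l)b_i+\nabla\mathcal B_1$.

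By Lemma 6(i), $\nabla\mathcal B_i$ is $(\beta_{l,1}+\dots+\beta_{l,j-i})e_u$ plus the gradient of one train with budget $\beta_{l,j-i+1}$. Hence $\|M_l\|\lesssim\phi_l\log K$. By (20) and Lemma 6(ii), the components of $M_l$ and of $g_k$ in each $E_{l'}$ are $O(\phi_{l'})$.

By Lemma 7,
$$H_k=H^B+\sum_l(I+M_l)C_l(I+M_l)^T.$$
The matrix $C_l\succeq0$ acts on the span of $b_1,\dots,b_j$ in $E_l$, and $\|C_l\|\lesssim1/t_l$. The matrix $H^B$ is the weighted sum of the Hessians of the bumps. Let $\sigma=\sum\sigma_l$, and let $\sigma'$ be the total coefficient of $I_v$ in $H^B$. Lemma 6(ii) shows that $\sigma'\asymp\sigma$.

The step solves $(H_k+\lambda I)d=-g_k$ for some $\lambda\ge0$. With $\tau=1/(\lambda+\sigma')$,
$$H^B+\lambda I=\operatorname{diag}(\lambda+\sigma,\ \tau^{-1}I)+o(1/\tau),$$
so $\|d\|\lesssim\tau$. Put $F_l=C_l(d^l+M_l^Td)$ and $\rho_l=d^l/\tau+F_l$. Then
$$F_l=W_l(\rho_l+M_l^Td/\tau),\qquad W_l=\tau C_l(I+\tau C_l)^{-1}.$$
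The component of the step equation in $E_l$ reads
$$\rho_l=(\theta_l/\tau)p_j+O\big(\phi_l(1+\sigma\tau\log^2K+\max_{l'}\|F_{l'}\|)\big).$$
Here $\theta_l/\tau$ is the sum of the numbers $\tilde a^Td$ over the bumps of level $l-1$, weighted by their coefficients in $\sigma_{l-1}$. In particular $\theta_l/\tau=O(1)$.

The last two displays imply $F_l=o(1)$ and $\rho_l=o(1)$, and hence $d_v=o(\tau)$. The component along $e_u$ now gives $(\lambda+\sigma)\ell_k=1+o(1)$. Thus $\ell_k\asymp\tau$, $\sigma\ell_k\lesssim1$, and $\tilde a^Td=(1+o(1))\ell_k$. Since $d^l=\tau(I-W_l)\rho_l-W_lM_l^Td$, we obtain (24).

If $\ell_k<1$, then $\theta_l\lesssim\phi_l\ell_k$ and $\sigma\tau\log^2K=o(1)$. So $\|d^l\|\lesssim\phi_l\ell_k\log K$, which completes (19).

By (23), the actual reduction is $(1+o(1))\ell_k$. The predicted reduction is at most $-g_k^Td=(1+o(1))\ell_k$. Hence $r_k\ge1-o(1)\ge\mu$. □

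Fix a level $l\ge1$ and omit its index from the pieces. For step $k$ define
$$\xi_k=\phi_l\big(\theta_l/(2\Gamma^2)-\Gamma^2\phi_l\ell_k\big),\qquad X_k=\sum_{r<k}\xi_r.$$
The next result shows that sustained deflection hides the old pieces.

**Lemma 9** *Let $x_{k_0}$ be the first iterate of episode $j_0$. Let $k_1\ge k_0$ and $j_1=j(k_1)$. If $X_{k_1}-X_r\ge2\Delta_l$ for all $r\le k_0$, then every piece with index $i<2j_0-j_1$ has weight $\pi_i=0$ at $x_{k_1}$.*

*Proof* Call step $k$ *long* if $\ell_k>t_l/\Gamma$. A long step ends its episode and has $\Delta_l=o(\Gamma^2\phi_l^2\ell_k)$.

In any step, the trains of a piece change by $O(\phi_l^2\ell_k)$. Also $W_l(q_j+q_{j+1})=0$, so $\|W_lp_j\|\lesssim\|W_l\|\Gamma^{-2}\log^2K$. By (18) and (24), a step from episode $j$ therefore increases $P_i-P_{i'}$ as follows.

(a) If $i>i'$, $i\ge j+1$ and $i'\le j+1$, the increase is at least $\xi_k$. If the step is long, it is at least $\xi_k+\Delta_l$.

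(b) If the step is not long and $i'\le j-2^r<i$ for some $r$, the increase is at least $\xi_k$.

Call the pieces with $i<2j_0-j_1$ old, and assume that there is one. For $k_0\le k\le k_1$ put
$$Z_k=\max_{j_0\le i\le j(k)}P_i(x_k)-\max_{i\text{ old}}P_i(x_k),\qquad X^*=\max_{r\le k_0}X_r.$$
We show by induction that $Z_k\ge X_k-X^*-\Delta_l$. If $k>k_0$ and step $k-1$ is not long, apply (b) with the least power $2^r>j(k-1)-j_0$.

Otherwise $x_k$ starts episode $i=j(k)$. Let $k'<k$ attain the maximum in (21).

- If $k'\ge k_0$, then step $k-1$ is long. By (a), $Z_k\ge(Z_{k'}-\Delta_l)+(X_k-X_{k'})+\Delta_l$.
- If $k'<k_0$, consider the excess of $P_i$ over the largest of the existing pieces with index below $i$. It equals $-\Delta_l$ at $x_{k'}$. A piece created on the way lies below that maximum at the iterate preceding its creation. So, by (a), the excess grows by at least $\xi_r$ in step $r$. Hence $Z_k\ge X_k-X_{k'}-\Delta_l$.

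This completes the induction. Thus $Z_{k_1}\ge\Delta_l$, and Lemma 7 gives the result. □

**Lemma 10** *The iterates satisfy $u_K\lesssim KV$.*

*Proof* For $1\le l\le J+1$, call step $k$ *$l$-good* if $\sigma_{l-1}\ell_k\ge K^{2\epsilon}\phi_l$. Declare every step $0$-good. No step is $(J+1)$-good, because $\sigma_J\ell_k\lesssim1$. It therefore suffices to prove, by induction on $l$, that the steps that are not $l$-good have total length $\sum\ell_k=O(KV)$.

Suppose that this holds for $l$. Let $\mathfrak m$ be Lebesgue measure on the intervals $(u_k,u_{k+1}]$ of those steps, plus a mass $V$ at each $u_k$ and a mass $KV$ at $0$. Call step $k$ *regular* if some $u\in(u_k,u_{k+1}]$ satisfies
$$\mathfrak m([u-s,u])\le s/10\quad\text{for all }s>0.$$
By the Hardy–Littlewood maximal inequality, the other steps have total length $O(\mathfrak m(\mathbb R))=O(KV)$. We show that every regular step is $(l+1)$-good.

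Every step has $\ell_k\lesssim1/\sigma_0=o(KV)$. Hence a regular step has $u_k\ge9KV$ and $\ell_k\ge10V$, and
$$\mathfrak m([u_k-s,u_k])\le s/5\quad\text{for }s\ge\ell_k.\tag{25}$$
In particular, $x_k$ is among the first $\ell_k/V$ iterates of its episode. If $l=0$, Lemma 6(ii) gives
$$\sigma_0\ell_k\gtrsim V(\beta_0/\log K)^a\gg K^{2\epsilon}\phi_1,$$
as required.

Let $l\ge1$, and put $s=\max\{t_l,\ell_k\}\le u_k$. Take the last iterate with $u\le u_k-s$, and let $x_{k_0}$ be the first iterate of its episode. An $l$-good step $r$ has $\xi_r\ge K^\epsilon\phi_l^2\ell_r$, and every step has $\xi_r\ge-\Gamma^2\phi_l^2\ell_r$. So (25) gives
$$X_k-X_r\ge\tfrac12K^\epsilon\phi_l^2t_l\ge2\Delta_l\quad\text{for all }r\le k_0.$$
It also gives $j(k)-j(k_0)\le s/(5V)$. By Lemma 9, every piece with positive weight at $x_k$ has $j(k)-i+1\lesssim s/V$.

Now use Lemma 6(ii), together with $\ell_k\ge V$ and $2a\le1$:
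$$\sigma_l\ell_k\gtrsim\frac{\ell_k}{\log K}\Big(\frac V{\ell_k}\min\Big\{\phi_l^{1/a},\frac{\phi_l^2V}s\Big\}\Big)^a\ge\frac{\min\{V\phi_l,\ V^{1+a}\phi_l^{a^2+2a}\}}{\log K}.$$
By (17), for large $K$ we get $\sigma_l\ell_k\ge K^{3\epsilon}\phi_l=K^{2\epsilon}\phi_{l+1}$. □

**Theorem 2** *Let $\nu\in(0,1]$, $\mu\in(0,1)$ and $\alpha>\alpha(\nu)$. There is $K_0$ with the following property. For all $K\ge K_0$, all $L,D>0$ and every deterministic radius rule, there is a function on $\mathbb R^n$, with $n=O(K)$, that satisfies (H1) and (H2), on which the first $K$ iterations are all successful and*
$$f(x_K)-f_*\ge LD^{2+\nu}K^{-\alpha}.$$

*Proof* Choose $\gamma$ with $(1+\nu)(1+\gamma)<\alpha$. We first verify (H2) for $f^0$. The Hessian of the term of level $l$ in (22) is
$$\sum_i\pi_i\nabla^2P_i^l+\vartheta_l^{-1}\nabla^2\!\operatorname{smax}\,[\nabla P^l,\nabla P^l].$$
By Lemma 6(iii), $\|\nabla P_i^l\|\lesssim\phi_l$ and $\|\nabla^2P_i^l\|\lesssim\phi_l^a$, and $\nabla^2P_i^l$ has Hölder constant $O(1)$. Put $\omega=\vartheta_l/\phi_l$, so that $\omega^\nu=\phi_l^a=\phi_l^2/\vartheta_l$. By Lemma 7, the displayed matrix varies over a distance $r$ by at most
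$$C\big(r^\nu+\omega^\nu\min\{1,r/\omega\}\big)\lesssim r^\nu.$$
Level $0$ is covered by Lemma 6(iii).

By Lemma 10 and (19), there is $T=CKV$, independent of the rule, such that all iterates satisfy $\|x_k\|\le T/2$. Put
$$f(x)=f^0(x)+(\|x\|-T)_+^{2+\nu}.$$
The added term is convex, has a $\nu$-Hölder Hessian with constant $O(1)$, and does not affect the run. By (23), the level set of $f$ lies in the ball of radius $2T$, and $f(x_K)-f(Te_u)\ge T/3$.

Thus (H1) and (H2) hold with $D=4T$ and a constant $L$, both fixed before the run. We obtain
$$\frac{f(x_K)-f_*}{LD^{2+\nu}}\gtrsim T^{-1-\nu}\asymp K^{-(1+\nu)(1+\gamma)}.$$
For large $K$ this exceeds $K^{-\alpha}$. Rescaling $x$ and $f$ gives any prescribed $L$ and $D$. □

## 4 Concluding remarks

Theorems 1 and 2 show that (4) is the exact exponent of deterministic radius selection under (H1) and (H2). Adaptivity improves on the traditional exponent if and only if $\nu>1/\sqrt2$. For Lipschitz continuous Hessians it raises the exponent from $2$ to $15/7$, so no radius rule can replace acceleration.

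Theorem 2 covers the rules of [8,14,15,17] when they are used with exact Hessians and exact subproblem solutions. Its proof uses only that $d_k=-(H_k+\lambda_kI)^{-1}g_k$ for a deterministically chosen $\lambda_k\ge0$, and that steps with $r_k\ge\mu$ are accepted. It therefore also covers cubic regularization with the usual acceptance test and any deterministic update of the weight.

The lower bound does not address randomized rules, fixed dimension, or methods that discard steps which pass the ratio test. The two bounds agree up to a factor $K^{o(1)}$. Algorithm 1 needs the problem constants and has large hidden constants; we make no claim about its numerical performance.
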